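# Lower Bounds for Optimal Control of Multistage Hybrid Systems With an Uncontrolled Last Stage

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cassandras, Pepyne, and Wardi proved that a single-stage manufacturing process with strictly convex service and due-date costs, the service costs being decreasing, has a unique optimal control. We determine how much of this survives when $N$ jobs pass in a fixed order through a serial line. If the last controlled stage is followed by one stage with fixed service times, the problem reduces to $2^{N-2}$ convex programs, one per busy period structure. We show that this enumeration cannot be avoided. On a four-stage line with job-dependent costs, every nonempty family of these structures can be made the exact family of optimal ones by changing a single cost function. A deterministic algorithm needs at least $2^{N-2}-1$ cost evaluations in the worst case, even when only $O(N)$ bits of accuracy are required. Two stages already require exponentially many evaluations, and the two-stage problem is NP-hard for the costs $1/u$ and $(y-\delta_i)^2$. With arbitrarily many fixed stages, the largest possible number of local minima is exactly the Catalan number $\frac1N\binom{2N-2}{N-1}$.

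**Index Terms**—Busy period, hybrid system, max-plus dynamics, optimal control, oracle complexity.

## I. INTRODUCTION

In a hybrid model of a manufacturing process, differential equations describe the physical change of a job, while a max-plus recursion describes when jobs start and finish. Service times connect the two. Longer service improves the quality of a job but delays its departure and those of the jobs behind it. The resulting optimal control problem is neither convex nor differentiable in the service times.

For a single server, Cassandras, Pepyne, and Wardi [2] showed that the problem is nevertheless well behaved. Suppose that service times are linear in the controls, service costs are strictly convex and decreasing, and departure costs are strictly convex with finite minimizers. Then the optimal busy period structure and the optimal control are unique [2, Lemma 5.3 and Theorem 5.1]. The departure costs need not be monotone, so earliness may be penalized as well as tardiness. The backward and forward algorithms of [14] and [3] use these results to replace a search over exponentially many structures by $O(N)$ convex subproblems, where $N$ is the number of jobs.

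The extension to multistage processes is proposed at the end of [2], and is approached in [11] by smoothing the dynamics. Gokbayrak and Selvi obtained a convex reformulation and a uniqueness theorem for flow shops with controllable machines [5]. They also obtained decompositions, under further cost assumptions, for lines containing uncontrollable machines [6]. For general max-plus systems, convex reformulations are available when the cost is nondecreasing in the output times [4].

The closest negative results concern other sources of difficulty. Flow shops with controllable service times are NP-hard when the job order must also be chosen [10]. Hook [7] showed that testing local optimality is NP-hard for least-squares regression with an arbitrary max-plus matrix, and gave an exact algorithm of exponential cost. We know of no earlier lower bound for a line of fixed length, with a fixed job order, under the cost assumptions of [2].

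This paper makes three contributions. First, let $d$ be the number of stages after the last controlled one. We bound the number of local minima by $1$ for $d=0$, by $2^{N-2}$ for $d=1$, and by a Catalan number in general. The Catalan bound is attained when $d=N-1$. Second, and principally, we show that for $d=1$ and three controlled stages, the family of *globally* optimal busy period structures can be prescribed at will. This gives an unconditional lower bound on the number of cost evaluations, which matches exhaustive search up to a polynomial factor. Third, we show that two stages suffice for an exponential lower bound, and for NP-hardness with the cost functions used as the example in [2].

Section II describes the model and Section III gives the upper bounds. Section IV contains the main construction. Section V treats two-stage lines and lines with many fixed stages.

## II. PROBLEM FORMULATION

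Jobs $i=1,\ldots,N$, where $N\ge3$, arrive at known times $0\le a_1\le\cdots\le a_N$. They visit stages $j=1,\ldots,M$, each a nonpreemptive first-come first-served server with an unlimited buffer. If operation $(i,j)$ has service time $s_{i,j}$, the departure times satisfy

$$x_{i,j}=\max(x_{i-1,j},\,x_{i,j-1})+s_{i,j},\qquad x_{i,0}=a_i,\quad x_{0,j}=-\infty. \tag{1}$$

At a *controlled* stage, $s_{i,j}=u_{i,j}>0$ is a decision variable. At a *fixed* stage, $s_{i,j}=p_{i,j}>0$ is given. At least one stage is controlled. Let $K$ be the last such stage, and put $d=M-K$, $y_i=x_{i,M}$, $n=N-1$, and $t^+=\max(t,0)$. With $o$ ranging over the controlled operations, the problem is

$$\min_{\mathbf u>0}\ J(\mathbf u)=\sum_o\theta_o(u_o)+\sum_{i=1}^N\psi_i(y_i). \tag{2}$$

We retain the assumptions of [2, Section V]. The third assumption there, linearity of service times, is built into (1) by rescaling the controls.

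*Assumption* **C1**: Each $\theta_o$ is a strictly convex, decreasing $C^2$ function on $(0,\infty)$. Both $\theta_o$ and $-\theta_o'$ tend to $\infty$ at $0$ and to $0$ at $\infty$.

*Assumption* **C2**: Each $\psi_i$ is a strictly convex $C^2$ function on $\mathbb R$ with a finite minimizer.

Every control is at most $y_N$, so the sublevel sets of $J$ are compact and an optimal control exists. A *path* is a sequence of operations in which each step raises one index by one. Its *length* is the sum of its service times. By (1), no path is longer than $y_N$.

*Definition 1:* The *busy period structure* of a control is

$$\sigma(\mathbf u)=\{i\in\{2,\ldots,N-1\}:\ x_{i,M-1}>y_{i-1}\}.$$

These jobs start a busy period at the last stage. Job 1 always does so. Job $N$ is omitted because, as we shall see, it never waits at a fixed last stage under an optimal control. There are $2^{N-2}$ possible structures.

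To measure effort we must specify the accuracy and the size of the data. One parameter will serve for both.

*Definition 2:* A number $H\ge2$ is a *scale* for an instance if

1) every optimal control lies in $U_H=\{\mathbf u: u_o\ge1/H\text{ for all }o,\ y_N\le H\}$;
2) $|\theta_o'|\le H^2$ on $[1/H,\infty)$ and $|\psi_i'|\le H^2$ on $[0,H]$, for all $o$ and $i$.

*Definition 3:* An algorithm is given the line, the arrival times, the fixed service times, and a scale $H$. An *evaluation* returns the value and first two derivatives of one cost function at one chosen point. All other computation is free. The algorithm *solves* the instance if it returns $\mathbf u$ with $J(\mathbf u)\le\min J+1/H$.

Thus $\log H$ plays the role of the number of bits.

*Example:* Let a controlled stage with times $u_i$ feed a fixed stage with times $p_i$, and let all jobs arrive at time zero. If job $i-1$ does not wait at the second stage, then

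$$y_i-y_{i-1}=p_i+(u_i-p_{i-1})^+ .$$

Suppose job $i-1$ is late and job $i$ is early, with constant marginal costs $3/4$ and $-3/4$. Suppose also that $u_i$ delays the later jobs at a total price of one per unit of time. With $\theta_i(u)=1/u$ and $p_{i-1}=4/3$, the cost attributable to $u_i=u$ is

$$\frac1u+u-\frac34\Big(u-\frac43\Big)^+ .$$

It has two global minima, at $u=1$ and $u=2$. Job $i$ may either queue behind its predecessor or arrive late enough to start a new busy period. Our constructions couple many choices of this kind.

## III. UPPER BOUNDS

Define

$$\nu=\begin{cases}1,&d=0,\\ 2^{N-2},&d=1,\\ \frac1N\binom{2N-2}{N-1},&d\ge2.\end{cases}$$

The last expression counts the nondecreasing sequences of positive integers $k(1),\ldots,k(n)$ with $k(i)\le i$ [13, Exercise 6.19].

We will use the center-of-gravity method [1, Theorem 2.1]. For a continuous convex function on a convex body of dimension $m$, its error after $t$ steps is at most $(1-1/e)^{t/m}$ times the range of the function. Each step uses one value and one subgradient.

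*Theorem 3.1:* Under **C1** and **C2**, $J$ has at most $\nu$ local minimizers. If $d=1$, they have distinct busy period structures. An instance of scale $H$ can be solved with $\nu\cdot O(M^2N^2\log(MNH))$ evaluations.

*Proof:* Take the departure times $\mathbf z$ at the controlled stages as variables. By (1), all other departure times are convex piecewise linear functions of $\mathbf z$. Hence

$$u_{i,j}(\mathbf z)=z_{i,j}-\max\big(z_{i-1,j},\,x_{i,j-1}(\mathbf z)\big)$$

is concave and piecewise linear. The map $\mathbf u\mapsto\mathbf z$ is a homeomorphism onto the open convex set $\mathcal Z=\{\mathbf z:\mathbf u(\mathbf z)>0\}$. Each $\theta_o$ is decreasing and strictly convex, and distinct $\mathbf z$ give distinct $\mathbf u$. Therefore $\sum_o\theta_o(u_o(\mathbf z))$ is strictly convex on $\mathcal Z$. If $d=0$, the $y_i$ are coordinates of $\mathbf z$, and $J$ is strictly convex.

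Now let $d\ge1$ and write $z_k=z_{k,K}$. If $A_{k,i}$ is the greatest length of a path from $(k,K+1)$ to $(i,M)$, then

$$y_i=\max_{k\le i}\,(z_k+A_{k,i}). \tag{3}$$

At a local minimizer, $k=N$ attains the maximum for $i=N$. Otherwise a small increase of $u_{N,K}$ would lower $\theta_{N,K}$ without changing any $y_i$.

For $i\le n$, select maximizers as follows. Put $k(i,K)=i$. For $j>K$, put $k(i,j)=k(i,j-1)$ if $x_{i,j-1}>x_{i-1,j}$, and $k(i,j)=k(i-1,j)$ otherwise. Induction on $i+j$ gives

$$k(i-1,j)\le k(i,j)\le k(i,j-1),$$

since the middle term equals one of the outer terms, and $k(i-1,j)\le k(i-1,j-1)\le k(i,j-1)$. Thus $k(i)=k(i,M)$ is a nondecreasing sequence of maximizers in (3). When $d=1$, this sequence is determined by $\sigma(\mathbf u)$. In either case at most $\nu$ sequences are possible.

Extend each sequence by $k(N)=N$, and consider the polyhedron on which $k(i)$ attains (3) for every $i$. There all the $y_i$ are affine, so $J$ is strictly convex on its intersection with $\mathcal Z$. Each polyhedron therefore contains at most one local minimizer, and together they contain all of them.

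Finally, intersect each polyhedron (the whole space if $d=0$) with the image of $U_H$. The result is a polytope of dimension at most $MN$, known without any evaluation, on which the range of $J$ is at most $2MNH^3$. Apply the center-of-gravity method in the affine hull of each nonempty polytope. It needs $O(MN\log(MNH))$ steps of at most $2MN$ evaluations each. The best point found solves the instance. ∎

*Remark 3.1:* The case $d=0$ contains the uniqueness theorem of [2] and is a version of the convex reformulation in [5]. We include it for comparison. The division into regions according to the maximizers in (3) is also used in [7]. If every $\psi_i$ is nondecreasing on the attainable departure times, then $J$ is strictly convex in $\mathbf z$ for every $d$. Multiple minima thus require both a fixed last stage and a cost for earliness.

## IV. NECESSITY OF EXHAUSTIVE SEARCH

We first give a method for converting a nonsmooth cost with many minimizers into hard instances satisfying **C1** and **C2**. We then construct such a cost for which all $2^{N-2}$ structures are optimal.

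### A. From Prototypes to Admissible Costs

*Definition 4:* A *prototype* is a function $J^0(\mathbf u)=\sum_of_o(u_o)+\sum_ig_i(y_i)$ in which all $f_o$ and $g_i$ are convex and $G$-Lipschitz on $\mathbb R$, for some $G\ge1$, and all $f_o$ are nonincreasing. We denote the total number of these functions by $q$.

*Lemma 4.1:* Let $J^0$ be a prototype, $T\ge1$, $0<\tau\le1$, and $\eta=\tau/(2qT^2)$. There are costs satisfying **C1** and **C2** whose total $J^1$ obeys

$$J^1(\mathbf u)\ge J^0(\mathbf u)+\eta\Big(\sum_o\frac1{u_o}+\sum_iy_i^2\Big)\quad\text{for all }\mathbf u. \tag{4}$$

Moreover, $J^1(\mathbf u)\le J^0(\mathbf u)+\tau$ whenever all controls are at least 1 and $y_N\le T$.

*Proof:* Let $\phi$ be a smooth even probability density supported in $[-\Delta,\Delta]$, where $\Delta=\tau/(2qG)$. For a convex $G$-Lipschitz function $f$, the convolution $f*\phi$ is smooth, convex, and $G$-Lipschitz, and $f\le f*\phi\le f+G\Delta$. Set

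$$\tilde f_o=\big(f_o-f_o(T+1)\big)^+,\qquad \theta_o(u)=(\tilde f_o*\phi)(u)+\frac\eta u,\qquad \psi_i(y)=(g_i*\phi)(y)+\eta y^2,$$

and add the constant $\sum_of_o(T+1)$ to $\psi_1$. The function $\tilde f_o$ equals $f_o-f_o(T+1)$ up to $T+1$ and vanishes afterwards. Assumptions **C1** and **C2** and inequality (4) follow. On the stated set, $J^1-J^0\le q(G\Delta+\eta T^2)=\tau$. ∎

The next lemma hides a small perturbation at one of many locations, a standard device in global optimization [9]. Here the perturbed function must remain convex, so the minimizers must be tied very accurately and must use that function at different points.

*Lemma 4.2:* Let $J^0$ be a prototype with minimum value $J^*$. Let $h$ be one of its functions and $w(\mathbf u)$ the argument of $h$. Suppose $\mathbf u^1,\ldots,\mathbf u^R$ are minimizers with distinct structures $\sigma_1,\ldots,\sigma_R$, each having all controls at least 1 and $y_N\le T$. Put $w_r=w(\mathbf u^r)$, and suppose that for some $0<\rho\le1/4$:

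1) the $w_r$ are more than $4\rho$ apart, and $h(w)-w^2$ is convex on each interval $[w_r-3\rho,w_r+3\rho]$;
2) if $J^0(\mathbf u)<J^*+\rho^2$, then for some $r$ both $\sigma(\mathbf u)=\sigma_r$ and $|w(\mathbf u)-w_r|\le\rho$.

Let $H=G+4qT^2+24/\rho^2$. Then there are instances $J_S$, indexed by $S\subseteq\{1,\ldots,R\}$, that satisfy **C1** and **C2**, have scale $H$, and differ only in the function replacing $h$. For $S\ne\emptyset$, the structures of the optimal controls are exactly the $\sigma_r$ with $r\in S$. A deterministic algorithm limited to $Q$ evaluations solves at most $Q+1$ of the instances $J_{\{1\}},\ldots,J_{\{R\}}$.

*Proof:* Apply Lemma 4.1 with $\tau=\rho^2/12$, and define the compact sets

$$\Omega_r=\{\mathbf u: J^1(\mathbf u)\le J^*+2\tau,\ |w(\mathbf u)-w_r|\le\rho\}.$$

By (4) and the hypotheses, they are disjoint and cover $\{J^1\le J^*+2\tau\}$, and $\sigma=\sigma_r$ on $\Omega_r$. Since $\mathbf u^r\in\Omega_r$, the minimum $\mu_r$ of $J^1$ on $\Omega_r$ lies in $[J^*,J^*+\tau]$.

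Choose a $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and 0 outside $(-2,2)$, with $|\chi'|\le2$ and $|\chi''|\le6$. The polynomial $10t^3-15t^4+6t^5$ on $[0,1]$ provides the two transitions. To obtain $J_S$, add to the smoothed version of $h$ the function

$$\sum_{r=1}^R\epsilon_r\,\chi\Big(\frac{w-w_r}\rho\Big),\qquad \epsilon_r=\begin{cases}J^*+\tau-\mu_r,&r\in S,\\ J^*+2\tau-\mu_r,&r\notin S.\end{cases} \tag{5}$$

The summands have disjoint supports and $0\le\epsilon_r\le2\tau$. Hence the first two derivatives of (5) have absolute value at most 1. On these supports the smoothed $h$ has second derivative at least 2, because $\Delta\le\rho$ and $w_r+3\rho\le T+1$. Strict convexity is therefore preserved. If $h$ is a service cost, its behavior at $0$ and $\infty$ is unchanged, so it also remains decreasing. Thus **C1** and **C2** hold.

On $\Omega_r$ we have $J_S=J^1+\epsilon_r$. The minimum there is $J^*+\tau$ if $r\in S$ and $J^*+2\tau$ otherwise. Outside these sets, $J_S>J^*+2\tau$. This proves the assertion about optimal structures.

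By (4), every optimal control satisfies $\sum_o1/u_o+\sum_iy_i^2\le2\tau/\eta=4qT^2\le H$, and so lies in $U_H$. On the intervals in Definition 2, we have $|\theta_o'|\le G+1+\eta H^2\le H^2$ and $|\psi_i'|\le G+1+2\eta H\le H^2$. Hence $H$ is a scale.

Since $1/H<\tau$, a control that solves $J_{\{r\}}$ must lie in $\Omega_r$. Run the algorithm on $J_\emptyset$. Its evaluations meet at most $Q$ of the intervals $|w-w_r|<2\rho$. For every other $r$, it receives the same answers on $J_{\{r\}}$ and returns the same control. That control lies in at most one $\Omega_r$. ∎

### B. A Line on Which Every Structure Is Optimal

Consider three controlled stages followed by a fixed stage. All jobs arrive at time zero, and every fixed service time equals $L=20N$. For $1\le k\le m\le n$, put

$$c_k=10^k,\quad \gamma_k=2^{-k},\quad t_k=10k,\quad C_{k,m}=\sum_{i=k}^mc_i,\quad C=C_{1,n},\quad\Lambda=2C .$$

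We use the following coordinates for the controls at the first two stages:

$$Z=u_{1,1}-L,\quad e_k=u_{k+1,1}-L,\quad \xi_k=u_{k+1,2},\quad Z_k=Z+e_1+\cdots+e_k .$$

The idea is as follows. At the minimizers, job $k$ leaves stage 3 exactly when job $k+1$ leaves stage 2, so $\xi_k$ decides whether job $k$ starts a busy period at stage 4. The control $e_k$ records this decision as a binary digit, either $\gamma_k$ or $0$. The first control cancels the sum of the digits. In this way one number, $u_{1,1}$, encodes the whole structure.

For $i=1,\ldots,N$, let $\lambda_i$ be the length of the path

$$(1,1),\ldots,(i,1),\ (i,2),\ (i,3),\ldots,(N,3),\ (N,4).$$

Define the nonnegative penalties

$$P=\sum_{i=1}^N(y_N-\lambda_i),\qquad E=\sum_{i=1}^n\big((i+2)L+t_i-y_i\big)^+ .$$

Next, define

$$V_{k,m}=5C_{k,m}+\tfrac12c_k\gamma_k-\gamma_k^2,\qquad D_{k,m}=C_{k,m}-2\gamma_k,$$

$$\ell_{k,m}(\xi)=V_{k,m}+D_{k,m}(\xi-t_m),\qquad r_k=\max\{0,\ell_{k,k},\ldots,\ell_{k,n}\}.$$

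Let $\omega(t)=t^2$ for $|t|\le2$, and $\omega(t)=4|t|-4$ otherwise. Our cost is

$$J^0=\omega(Z)+\sum_{k=1}^n\Big[c_k\Big(Z_k-\frac{e_k}2\Big)+r_k(\xi_k)\Big]+\Lambda\Big[\sum_{k=1}^n\operatorname{dist}(e_k,[0,\gamma_k])+E+2P\Big]. \tag{6}$$

The $Z_k$ and $\lambda_i$ are affine in the controls. Thus (6) is a sum of convex functions of individual controls and individual $y_i$. Every control occurs on one of the paths, so $2\Lambda P$ contributes at most $-2\Lambda$ to its slope. The other terms contribute at most $C+\Lambda<2\Lambda$ in absolute value. Hence $J^0$ is a prototype, with $G=2\Lambda(N+1)$.

Given $\sigma\subseteq\{2,\ldots,n\}$, let $\beta_k=1$ for $k\in\sigma\cup\{1\}$ and $\beta_k=0$ otherwise. Put $\Gamma_k=\sum_{j\le k}\beta_j\gamma_j$ and $\Gamma(\sigma)=\Gamma_n\in(0,1)$. Cutting $\{1,\ldots,n\}$ before each element of $\sigma$ divides it into *segments* $\{k,\ldots,m\}$. Let $k(i)$ be the first element of the segment containing $i$.

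*Lemma 4.3:* Every control satisfies

$$J^0(\mathbf u)\ge5C+\min\big\{\big(Z+\Gamma(\sigma(\mathbf u))\big)^2,\ 1\big\}. \tag{7}$$

*Proof:* Take $\sigma=\sigma(\mathbf u)$ and a segment $\{k,\ldots,m\}$. We have

$$x_{k,3}+\sum_{l>k}u_{l,3}+L\le y_N\le\lambda_{k+1}+P.$$

Cancelling the common terms gives $x_{k,3}\le(k+1)L+Z_k+\xi_k+P$. Job $k$ starts a busy period at stage 4 that includes job $m$, so

$$x_{k,3}+(m-k+1)L=y_m\ge(m+2)L+t_m-E .$$

Together these yield $\xi_k-t_m\ge-Z_k-P-E$. Since $0<D_{k,m}\le C_{k,m}$,

$$r_k(\xi_k)\ge V_{k,m}-D_{k,m}Z_k-C_{k,m}(P+E). \tag{8}$$

Use (8) for the first job of each segment and $r_k\ge0$ for the other jobs. The total loss $C(P+E)$ is covered by $\Lambda(E+2P)$. Substitution in (6) gives

$$\begin{aligned}J^0-5C\ge{}&\omega(Z)+\sum_{i=1}^nc_i\Big(Z_i-Z_{k(i)}-\frac{e_i-\beta_i\gamma_i}2\Big)\\&+\sum_{k=1}^n\beta_k(2\gamma_kZ_k-\gamma_k^2)+\Lambda\sum_{j=1}^n\operatorname{dist}(e_j,[0,\gamma_j]).\end{aligned} \tag{9}$$

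Keep $Z$ and the $\beta_k$ fixed, and minimize the right side over $e_1,\ldots,e_n$. The first two sums are affine in these variables. If $\beta_j=1$, the coefficient of $e_j$ in them is

$$-\tfrac12c_j+2\sum_{k\ge j}\beta_k\gamma_k\in(-\Lambda,0).$$

If $\beta_j=0$ and the segment containing $j$ ends at $m$, the coefficient is

$$C_{j,m}-\tfrac12c_j+2\sum_{k\ge j}\beta_k\gamma_k\in(0,\Lambda).$$

The minimum is therefore attained at $e_j=\beta_j\gamma_j$. At this point $Z_k=Z+\Gamma_k$, and the first and third sums in (9) vanish. The second sum telescopes, because $\beta_k(2\gamma_k\Gamma_k-\gamma_k^2)=\Gamma_k^2-\Gamma_{k-1}^2$. Hence

$$J^0-5C\ge\omega(Z)+2Z\Gamma_n+\Gamma_n^2 .$$

The right side is convex in $Z$ and equals $(Z+\Gamma_n)^2$ on $[-2,2]$. It vanishes inside that interval and is at least 1 at both endpoints, so it is at least 1 outside. ∎

*Lemma 4.4:* For every $\sigma\subseteq\{2,\ldots,n\}$, there is a control with structure $\sigma$, $Z=-\Gamma(\sigma)$, and $J^0=5C$. Its components are at least 1, and $y_N\le(N+4)L$.

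*Proof:* Take $Z=-\Gamma(\sigma)$ and $e_k=\beta_k\gamma_k$, so that $-1<Z_k\le0$. For each segment $\{k,\ldots,m\}$, take $\xi_k=t_m-Z_k$. Set all other service times at stage 2 equal to 1. All times at that stage are then less than $10N$, while its arrivals are at least $L$ apart. No job waits there, and

$$x_{k+1,2}=(k+1)L+Z_k+\xi_k .$$

Take $u_{k,3}=x_{k+1,2}-x_{k,2}\ge L-10N$ for $k\le n$, and $u_{N,3}=2L$. By induction, $x_{k,3}=x_{k+1,2}$ for $k\le n$. Therefore

$$y_i=(i+2)L+\max_{k\le i}(Z_k+\xi_k),\qquad i\le n.$$

The quantity $Z_k+\xi_k$ equals $t_m$ when $k$ begins the segment $\{k,\ldots,m\}$, and lies in $(0,1]$ otherwise. Hence the structure is $\sigma$, and $E=0$. Also $x_{N,3}=x_{N,2}+2L>y_n$. It follows that $y_N=x_{N,2}+3L\le(N+4)L$ and that every $\lambda_i$ equals $y_N$. Thus $P=0$.

It remains to evaluate the $r_k$. From the definitions,

$$0.9\,c_m\le D_{k,m}\le1.2\,c_m,\qquad 5c_m\le V_{k,m}\le6c_m .$$

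Consequently $\ell_{k,m}(\xi)<0$ whenever $\xi\le t_m-9$, and in particular $r_k(1)=0$. Now let $\xi\in[t_m,t_m+1]$. Then $\ell_{k,m}(\xi)\ge5c_m$, and $\ell_{k,m'}(\xi)<0$ for $m'>m$. For $1\le j\le m-k$,

$$\ell_{k,m-j}(\xi)\le10^{-j}\big(6+1.2(10j+1)\big)c_m<2c_m .$$

Thus $r_k(\xi)=\ell_{k,m}(\xi)$. Equality holds in (8) and (9), and the right side of (9) equals $(Z+\Gamma_n)^2=0$. ∎

We can now state the main result.

*Theorem 4.1:* For every $N\ge3$, there is a number $H$ with $\log H=O(N)$ such that the following hold on the four-stage line above.

1) For every nonempty family $S$ of subsets of $\{2,\ldots,N-1\}$, there is an instance of scale $H$, satisfying **C1** and **C2**, with exactly $|S|$ optimal controls, one for each structure in $S$. Only $\theta_{1,1}$ depends on $S$.
2) A deterministic algorithm that solves every instance of scale $H$ satisfying **C1** and **C2** needs at least $2^{N-2}-1$ evaluations in the worst case. A randomized algorithm that solves each with probability at least $1/2$ needs at least $2^{N-3}-1$ in the worst case.

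*Proof:* Apply Lemma 4.2 to (6), with $w=u_{1,1}$ and the $R=2^{N-2}$ minimizers of Lemma 4.4. Take $q=4N$, $T=(N+4)L$, and $\rho=2^{-n-3}$. The values $L-\Gamma(\sigma)$ are at least $2^{-n}$ apart, and $h(w)-w^2$ is affine on $[L-2,L+2]$. This verifies the first hypothesis, and (7) gives the second. Since $G$, $T$, and $1/\rho$ are at most $2^{O(N)}$, so is $H$.

Theorem 3.1 allows only one optimal control per structure, which proves part 1. A deterministic algorithm must have $Q+1\ge R$. For a randomized algorithm, apply Lemma 4.2 to each outcome of its random choices and average. This gives $(Q+1)/R\ge1/2$. ∎

*Remark 4.1:* At this scale, Theorem 3.1 solves the four-stage problem with $O(2^NN^3)$ evaluations, so the lower bound is tight to within a factor $O(N^3)$. If the fourth stage is removed or made controllable, $O(N^3)$ evaluations suffice. Part 1 also rules out any general exchange rule on this line: the optimality of some structures neither forces nor excludes the optimality of another.

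*Remark 4.2:* An exponential lower bound requires an exponential scale. Sampling every cost on a grid of spacing $1/(4MNH^3)$ determines $J$ on $U_H$ to within $1/(2H)$. A number of evaluations polynomial in $M$, $N$, and $H$ therefore always suffices.

## V. SHORTER AND LONGER LINES

We now vary the length of the line. The proofs for this section are in the Appendix.

### A. Two-Stage Lines

Let the first stage have controlled times $u_i$. Besides a fixed second stage, we consider a *shared control*, meaning $s_{i,1}=s_{i,2}=u_i$, with one service cost $\theta_i(u_i)$ per job. This line consists of two copies of the server of [2] driven by a single setting, such as the line speed in the steel example of that paper. Definitions 1–4 and Lemmas 4.1 and 4.2 apply to it without change.

*Theorem 5.1:* Let $N=4m+1$ with $m\ge1$, and let all jobs arrive at time zero. Consider a two-stage line with either $s_{i,2}=3$ for all $i$ or a shared control. There are $2^m$ busy period structures and a number $H$, with $\log H=O(N)$, such that the following hold.

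1) Every nonempty subfamily of these structures is the family of optimal structures of an instance of scale $H$ satisfying **C1** and **C2**. Only $\psi_N$ depends on the subfamily.
2) Solving all these instances requires at least $2^m-1$ evaluations in the worst case, or $2^{m-1}-1$ for success probability $1/2$.

*Proof:* See the Appendix.

The costs used so far were designed for the purpose. The problem also remains hard for the costs that illustrate the assumptions in [2].

*Theorem 5.2:* Consider a controlled stage followed by a fixed stage, with

$$J=\sum_{i=1}^N\Big[\frac1{u_i}+(y_i-\delta_i)^2\Big].$$

Given rational arrival times, fixed service times, due dates $\delta_i$, and a threshold, it is NP-hard to decide whether $\min J$ is at most the threshold.

*Proof:* See the Appendix.

The reduction is from Subset Sum [8], in the manner familiar from nonconvex quadratic programming [12], and establishes only weak NP-hardness. Some of its due dates precede the arrival times, as **C2** permits.

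### B. Many Fixed Stages

Our last result shows that the third bound in Theorem 3.1 cannot be lowered when $d$ is unrestricted.

*Theorem 5.3:* For every $N\ge3$, there is a line with one controlled stage followed by $N-1$ fixed stages that has the following property. For every $\epsilon>0$, some costs satisfying **C1** and **C2** give exactly $\frac1N\binom{2N-2}{N-1}$ local minimizers, all with cost within $\epsilon$ of the optimum.

*Proof:* See the Appendix.

## VI. SUMMARY AND CONCLUSION

The uniqueness theorem of [2] extends to every serial line whose last stage is independently controlled. With one fixed stage at the end, there can instead be $2^{N-2}$ optimal controls, and no more. On a four-stage line, their busy period structures form an arbitrary nonempty family, and exhaustive search uses the optimal number of evaluations up to a polynomial factor. Efficient decomposition at high accuracy therefore needs assumptions beyond **C1** and **C2**, such as monotone departure costs.

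Two quantitative questions remain open. For one controlled stage followed by one fixed stage, with $N\equiv1\pmod4$, we have placed the largest number of global optima only between $2^{(N-1)/4}$ and $2^{N-2}$. We have also not determined the largest number of local minima for a constant $d\ge2$.

## APPENDIX

*Proof of Theorem 5.1:* Choose nominal controls as follows. For the fixed second stage, let $\bar u_{2k+1}=6$ and $\bar u_{2k}=3$. For the shared control, let $\bar u_{2k+1}=3(k+1)$ and $\bar u_{2k}=3k$. Let $\bar y_i$ be the resulting departure times. Put $v_k=u_{2k}-\bar u_{2k}$, and for $s=1,\ldots,m$ put

$$\gamma_s=2^{-s-2},\qquad b_{2s-1}=1,\qquad b_{2s}=1+\gamma_s .$$

Let $\mathcal B$ be the box in which odd jobs have their nominal controls and $|v_k|\le b_k$ for $k=1,\ldots,2m$. On $\mathcal B$, induction in (1) gives

$$x_{2k,1}-y_{2k-1}=v_k,\qquad x_{2k+1,1}-y_{2k}\ge3-|v_k|>1. \tag{10}$$

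Indeed, the second difference equals $3-(-v_k)^+$ for the fixed stage and $3-v_k^+$ for the shared control. Thus odd jobs never wait at stage 2. For an arbitrary control, define

$$Y_k=y_{2k+1}-\bar y_{2k+1},\qquad W_k=2(y_{2k}-y_{2k-1}-s_{2k,2})-v_k .$$

By (10), on $\mathcal B$ we have $Y_k=v_1+\cdots+v_k$ and $W_k=|v_k|$.

Let $\kappa=m+6$, $\Lambda=25m\kappa$, and $\lambda=\sum_iu_i+s_{N,2}$. Then $y_N\ge\lambda$, with equality on $\mathcal B$. With $\omega$ as in Section IV and distances in the 1-norm, set

$$F=\omega(Y_{2m})+\sum_{s=1}^m\Big[2\gamma_s|Y_{2s-1}|+\big(|Y_{2s}|-\tfrac12\big)^+\Big],$$

$$J^0=F+\kappa\sum_{k=1}^{2m}(b_k-W_k)+\Lambda\big[\operatorname{dist}(\mathbf u,\mathcal B)+2(y_N-\lambda)\big].$$

This is a sum of convex functions of individual $u_i$ and $y_i$. The slope of each function of a control is at most $3\kappa+\Lambda-2\Lambda<0$. Hence $J^0$ is a prototype, with $G=6\Lambda$.

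Each departure time is a maximum of path lengths and is therefore 2-Lipschitz in $\mathbf u$. The first two terms of $J^0$ consequently have Lipschitz constant at most $2\kappa+22m\kappa\le\Lambda-1$. On $\mathcal B$, the function $F$ has Lipschitz constant at most $\kappa-1$. Project $\mathbf u$ onto $\mathcal B$, and then move to a nearest vertex $\hat{\mathbf u}$. The two Lipschitz bounds give

$$J^0(\mathbf u)\ge F(\hat{\mathbf u})+\|\mathbf u-\hat{\mathbf u}\|_1, \tag{11}$$

and $J^0=F$ at the vertices.

Call a vertex *balanced* if $v_{2s-1}=-\beta_s$ and $v_{2s}=\beta_s(1+\gamma_s)$ for all $s$, where $\beta_s=\pm1$. At such a vertex, $Y_{2s}=\sum_{j\le s}\beta_j\gamma_j\in(-1/4,1/4)$. With $Y_0=0$,

$$2\gamma_s|Y_{2s-1}|=2\gamma_s-2\beta_s\gamma_sY_{2s-2},\qquad Y_{2s}^2-Y_{2s-2}^2=\gamma_s^2+2\beta_s\gamma_sY_{2s-2}.$$

Adding these identities over $s$ shows that all $2^m$ balanced vertices have the same value

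$$F=J^*:=\sum_{s=1}^m(2\gamma_s+\gamma_s^2)<\tfrac34 .$$

At any other vertex, take the first $s$ for which $v_{2s-1}$ and $v_{2s}$ have the same sign. Then $|Y_{2s}|\ge7/4$, so $F\ge5/4$. By (11), the minimizers of $J^0$ are exactly the balanced vertices. By (10), their structures are distinct.

Apply Lemma 4.2 with $w=y_N$, $\rho=2^{-m-4}$, and $T=O(N^2)$. At the balanced vertices all controls exceed 1, and the values of $y_N$ are at least $2^{-m-1}$ apart. Near these values, $h$ is the square $Y_{2m}^2$ plus a convex function. This gives the first hypothesis.

If $J^0(\mathbf u)<J^*+\rho^2$, then (11) places $\mathbf u$ within $\rho^2$ of a balanced vertex. All departure times are then within $2\rho^2\le\rho$ of their values at that vertex. The differences in (10) have absolute value at least 1 there, so the structure is unchanged. This gives the second hypothesis. The conclusions follow from Lemma 4.2, with the same averaging as in Theorem 4.1. ∎

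*Proof of Theorem 5.2:* Take positive integers $w_1,\ldots,w_m$ with sum $W$, and an integer target $0<B\le W$. Let $N=2m+2$ and $\zeta=1/(16NW)$. Define

$$h_k=1+\frac{w_k}{4W},\qquad\kappa_k=1-\frac1{h_k^2},\qquad p_{2k-1}=\frac{2h_k}{1+h_k},\qquad k=1,\ldots,m.$$

Note that $1<p_{2k-1}<h_k\le5/4$. All other fixed times are $1/4$. The first $N-1$ jobs arrive at time zero, and job $N$ arrives at $a=2m+1+B/(4W)$. Write $x_i=x_{i,1}$.

We first study the cost

$$F=\sum_i\frac1{u_i}+\sum_ic_iy_i,\qquad c_{2k-1}=\kappa_k,\quad c_{2k}=-\kappa_k,\quad c_{N-1}=\tfrac12,\quad c_N=1.$$

Since $y_i\ge x_i+p_i$ for every $i$,

$$y_{2k}-y_{2k-1}\le\tfrac14+(u_{2k}-p_{2k-1})^+,$$

$$\tfrac12y_{N-1}+y_N\ge\sum_iu_i+\tfrac12|x_{N-1}-a|+\tfrac a2+\tfrac38 .$$

These are equalities if the odd jobs and job $N$ do not wait at stage 2. Let $\varphi_h(u)=(u-h)^2/(h^2u)$. Direct expansion gives $1/u+u=2+\varphi_1(u)$ and

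$$\frac1u+u-\kappa_k(u-p_{2k-1})^+=2+\min\{\varphi_1(u),\varphi_{h_k}(u)\}.$$

Put $I_{2k}=\{1,h_k\}$ for $k\le m$, and $I_i=\{1\}$ for the other jobs. With $F^*=2N+a/2+3/8-\sum_k\kappa_k/4$, we obtain

$$F\ge F^*+\sum_i\min_{h\in I_i}\varphi_h(u_i)+\tfrac12|x_{N-1}-a|. \tag{12}$$

Suppose a subset of the $w_k$ sums to $B$. Take $u_{2k}=h_k$ for its members and set every other control to 1. Then $x_{N-1}=a$. If job $2k-1$ does not wait at stage 2, then $y_{2k}\le x_{2k-1}+3/2<x_{2k+1}$, so job $2k+1$ does not wait either. Neither does job $N$. Hence $F=F^*$, and every $y_i$ is at most $2N$.

Conversely, suppose $F\le F^*+\zeta^2$. By (12), each $i$ has some $h\in I_i$ with $\varphi_h(u_i)\le\zeta^2$. Since $\varphi_h(u)\ge9/50$ for $u\ge2$, we have $u_i<2$, and thus $|u_i-h|\le2\zeta$. Also $|x_{N-1}-a|\le2\zeta$. The sum of those $w_k$ for which $h_k$ was selected therefore differs from $B$ by at most $4W\cdot2N\zeta=1/2$. Being an integer, it equals $B$.

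Finally, let $\epsilon=\zeta^2$. Multiply all arrival and fixed service times by $\epsilon$, and set $\delta_i=-c_i/(2\epsilon^2)$. In the new instance the control $\epsilon\mathbf u$ has departures $\epsilon y_i$, and

$$\epsilon\Big(J(\epsilon\mathbf u)-\sum_i\delta_i^2\Big)=F(\mathbf u)+\epsilon^3\sum_iy_i^2 .$$

The last term is nonnegative. For the control constructed from a subset, it is at most $4N^3\epsilon^3\le\epsilon$. Hence a subset with sum $B$ exists if and only if

$$\min J\le\sum_i\delta_i^2+F^*/\epsilon+1.$$

All the data are rational numbers computable in polynomial time. ∎

*Proof of Theorem 5.3:* Let all jobs arrive at time zero. Number the fixed stages $s=1,\ldots,n$, and give job $l$ the service times

$$p(l,s)=\begin{cases}2N^2-nl,&l+s\le n,\\2N^2+l,&l+s>n.\end{cases}$$

We first compute the coefficients in (3) for $k\le i\le n$. A path from job $k$ at the first fixed stage to job $i$ at the last is specified by the stages $s_{k+1}\le\cdots\le s_i$ at which it moves to jobs $k+1,\ldots,i$. Its length is

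$$\sum_{s=1}^np(i,s)+\sum_{l=k+1}^i\Phi_l(s_l),\qquad \Phi_l(s)=\sum_{s'\le s}p(l-1,s')-\sum_{s'<s}p(l,s').$$

The increment $\Phi_l(s+1)-\Phi_l(s)$ equals $n$ for $l+s\le n$ and $-1$ otherwise. Thus $\Phi_l$ attains its maximum $\Phi_l^*$ at $s=n+1-l$, and $\Phi_l^*\ge\Phi_l(1)\ge N^2$.

For $k<i$, the choice $s_l\equiv n-k$ gives a longest path. If $s_{k+1}\ge n-k$, no term can improve on this choice. If $s_{k+1}=n-k-j$ with $j>0$, the first term loses $nj$, while each of the fewer than $n$ other terms gains at most $j$. Since $\Phi_l(n-k)=\Phi_l^*-(l-k-1)$, it follows that

$$A_{j-1,i}-A_{j,i}=\Phi_j^*-(i-j),\qquad 2\le j\le i\le n .$$

Put $v_j=\Phi_j^*+j-u_j$ for $j=2,\ldots,n$. For $i\le n$, (3) becomes

$$y_i-u_1-A_{1,i}=\max_{k\le i}\sum_{j=2}^k(i-v_j)\le\sum_{j=2}^i(i-v_j)^+, \tag{13}$$

with equality whenever $v_2\le\cdots\le v_n$.

Let $\varphi(v)=\frac12(n+\frac12-v)^2$ on $[0,N+1]$, extended linearly by its tangents at the endpoints. The tangent at $v=n+\frac12-r$, for $r=0,\ldots,n-1$, is $\sum_{i=n-r+1}^n(i-v)$. Hence $\sum_{i=j}^n(i-v)^+$ is the maximum of the tangents at the points of

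$$I_j=\{j-\tfrac12,\ j+\tfrac12,\ \ldots,\ n+\tfrac12\}.$$

It is therefore at most $\varphi(v)$, with equality exactly on $I_j$.

Let $U$ be the sum of all fixed service times, so that job $N$ never waits at a fixed stage when $u_N=U$. Define

$$\begin{aligned}J^0={}&\sum_{j=2}^n\varphi(v_j)-\sum_{i=1}^n(y_i-u_1-A_{1,i})+|u_1-2|+|u_N-U|\\&+(N+1)\Big(y_N-\sum_{i=1}^Nu_i-A_{N,N}\Big).\end{aligned}$$

The first line contributes a slope of at most $N$ to each control, so $J^0$ is a prototype. By (13) and the tangent inequality, $J^0\ge0$. A zero must have $u_1=2$, $u_N=U$, and $v_j\in I_j$ for all $j$, so there are finitely many zeros. Every such control with $v_2\le\cdots\le v_n$ is a zero, and its components are at least 2. The substitution $k(1)=1$, $k(i)=n+\frac32-v_{n+2-i}$ matches these controls with the sequences counted in Section III. There are thus $\frac1N\binom{2N-2}{N-1}$ of them.

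Surround them by disjoint closed balls of radius less than 1, each containing no other zero. On the boundaries, $J^0\ge\tau_0$ for some $\tau_0>0$. Apply Lemma 4.1 with $\tau<\min(\tau_0,\epsilon,1)$ and with $T$ bounding $y_N$ at the centers. Then $J^1$ is nonnegative everywhere, at most $\tau$ at the centers, and at least $\tau_0$ on the boundaries. Each ball therefore contains a local minimizer whose cost is within $\epsilon$ of the optimum. By Theorem 3.1, there are no others. ∎
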